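# Labels, Rollouts and Videos Obey a Sharp Threshold in Cloning a Gaussian Kernel Expert from Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioral cloning from observation (BCO) can draw on three resources: action-free videos, the robot's own rollouts, and a few expert action labels. We determine how they trade off when actions are continuous. We assume a kernel expert with Gaussian action noise, whose norm is at most $B$ times the noise level, and a learnable class containing an exact inverse dynamics model. The dynamics are otherwise arbitrary. With $N$ rollouts, $n$ videos and $m$ adaptively requested noise-free action labels, the worst-case threshold for imitation is
$$\sqrt{m+1}\,\Big(\sqrt{2\log N}+\sqrt{2\log n}\Big)=B .$$
A variant of BCO with concurrent training attains this threshold up to polynomial factors in $N$ and $n$. No algorithm beats it by more than such factors once the action dimension is a large enough polynomial in $B$. In particular, with polynomially many rollouts and videos, $B^2$ labeled actions suffice for every accuracy, horizon and action dimension. With unlimited videos, polynomially many rollouts suffice without any labels.

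## 1 Introduction

Reinforcement learning in a large action space can require a prohibitive amount of exploration. Behavioral cloning (BC) avoids this cost, but it needs the expert's actions, which videos do not record. BCO [2] fills in the missing actions with an inverse dynamics model trained on the robot's own experience. This brings exploration back, since the model can only be trusted on transitions resembling those the robot has produced.

Robertson and Walter [1] proposed to replace random exploration with a small seed of labeled demonstrations, followed by concurrent training of the policy and the inverse model. They argued, through a continuum approximation, that this method (BCO\*) improves itself once the seed passes a threshold that does not depend on the target accuracy. They also observed that it works much better when the expert is noisy. This leaves open whether such a threshold exists, where it lies, and what the noise contributes.

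We answer these questions for kernel experts with Gaussian noise and exactly realizable inverse dynamics. Measure actions in units of the noise. With $N$ rollouts, the robot tries actions up to about $\sqrt{2\log N}$ from its own mean in any given direction. In $n$ videos, the expert strays up to about $\sqrt{2\log n}$ from its mean. The robot can correct an error by itself when these two ranges meet. A larger error needs a label, and the norm bound limits how often that can happen.

In the first part of the analysis, we turn this picture into an algorithm (Theorem 4.5). It works even though states need not recur and the useful transitions are exponentially rare and selected in a biased way. It needs no coverage, recoverability or forward model. Its polynomial factors have very high degree, so we also give a simple algorithm with explicit rates for finite-dimensional linear inverse models (Theorem 4.4).

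In the second part, we prove the matching lower bound (Theorem 4.6). We also show that the timing of the labels matters. With polynomially many videos and rollouts, a seed collected in advance must in the worst case grow almost linearly with the inverse accuracy.

## 2 Related Work

The closest work is [1], from which we take the concurrent loop, the kernel assumptions and the noisy expert. Video pretraining [3] fits the inverse model on labeled demonstrations. Morin et al. [4] bound the error of the resulting policy by the error of the inverse model under the expert's distribution, so in their setting higher accuracy requires more labels. Leibovich et al. [5] prove convergence of a related iteration under strong conditions on the forward map.

Another approach matches state distributions directly. Sun et al. [6] and Song et al. [7] need finitely many actions and a Bellman completeness condition, while Kidambi et al. [8] need a learnable forward model. Sun et al. also identify covariate shift as an obstacle to any guarantee for inverse models. We know of no earlier polynomial guarantee for high-dimensional continuous actions from an inverse model alone, and of no matching bounds relating the three resources.

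Several of our tools are borrowed.

- Abstaining on undetermined inputs is KWIK learning [11]. Our filter adapts Rejectron [12], which has a spectral relative in [13].
- The label counts use the perceptron potential, as in selective sampling [15]. Algorithm 1 uses importance-weighted queries [14]. Selective sampling has been applied to imitation, without videos, in [10].
- Our reweighting step is a relative of kernel mean matching [16] and entropy balancing [17].
- Recording the noise-free action of a noise-injected expert is the protocol of DART [9].

Gaussian estimation under unknown truncation is studied in [18] for one fixed set of constant mass. Here the truncation varies with the state and may retain exponentially little mass. The new ingredients are Theorem 4.3, which controls this bias along whole trajectories, and the convex program (3), which extracts a descent direction from the rare transitions.

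## 3 Preliminaries

### 3.1 Notation

We work in an unknown Markov decision process with horizon $T$, an arbitrary state space and actions in $\mathbb R^d$. A *transition* is a pair $x_t=(s_t,s_{t+1})$.

A known feature map $\psi$ sends states to the unit ball of a separable Hilbert space. For a linear map $\theta$ from that space to $\mathbb R^d$, let
$$\pi_\theta(\cdot\mid s)=\mathcal N(\theta\psi(s),\sigma^2I).$$
Norms and inner products of linear maps are Hilbert–Schmidt. The noise level $\sigma>0$ is known, and **we rescale actions so that $\sigma=1$**. The expert is $\pi_{\theta^*}$.

The robot has three resources.

- A *video* is the state sequence of an independent expert episode.
- A *rollout* is an episode controlled by the robot.
- A *label* is a single action at one chosen step of a video. It is either the *intended* action $\theta^*\psi(s_t)$ or the *executed* action $a_t$.

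We write $P$ and $Q$ for the laws of the state-action trajectory under the expert and under the robot's policy. The goal is $\mathrm{TV}(P,Q)\le\epsilon$. This makes the expected total costs differ by at most $\epsilon T$ for every per-step cost in $[0,1]$.

We write $\Phi$ for the standard normal distribution function, and take all selections to be measurable.

### 3.2 The Off-Policy Problem

Let the robot play $\pi_\theta$, and define
$$\Delta=\theta^*-\theta,\qquad r_t=|\Delta\psi(s_t)|,\qquad z_t=a_t-\theta\psi(s_t),\qquad y_t=\langle z_t,\Delta\psi(s_t)\rangle .$$
Given the history up to $s_t$, the variable $y_t$ is $\mathcal N(0,r_t^2)$ under $Q$ and $\mathcal N(r_t^2,r_t^2)$ under $P$. The likelihood ratio $dP/dQ$ of the first $t$ transitions is
$$L_t=e^{X_t-V_t/2},\qquad X_t=\sum_{i\le t}y_i,\qquad V_t=\sum_{i\le t}r_i^2. \tag{1}$$

The inverse model is trained under $Q$ and applied under $P$, so there is a set $U$ of transitions on which it should not be trusted. Let $\tau$ be the first $t$ with $x_t\in U$, or $T+1$ if there is none. An episode is *blocked* if $\tau\le T$.

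Cloning the trusted prefixes of the videos, with correct labels, follows the direction
$$G=\mathbb E_P\sum_{t<\tau}z_t\otimes\psi(s_t).$$
This direction is biased, because whether a step is kept depends on its action.

## 4 Theoretical Analysis

### 4.1 Assumptions

#### 4.1.1 Noisy Experts

**Assumption 4.1.** The expert satisfies $\|\theta^*\|\le B$ for a known $B$.

In the original units, $B$ bounds the ratio of the expert's RKHS norm to its noise level.

#### 4.1.2 Learnability

**Assumption 4.2.** A known class $\mathcal M$ contains a model $M^*$ such that, for every $(s,a)$, the resulting transition $x$ satisfies $M^*(x)=a$ almost surely. There are also a known class $\mathcal F$ of $[0,1]$-valued *tests* on transitions and a known $K\ge1$ with the following properties.

(a) Each $M\in\mathcal M$ has a test $f_M\in\mathcal F$ that vanishes wherever $M=M^*$. Almost surely, for a transition $x$ produced by action $a$,
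$$\min\{1,|M(x)-a|\}\le K(1+|a|)\sqrt{f_M(x)}.$$

(b) Take $k$ independent draws from any distribution on transitions and a null symbol, on which all tests vanish. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the true and empirical means of all $f\in\mathcal F$ satisfy
$$\mathbb Ef\le2\hat{\mathbb E}f+\frac{K\log(2k/\delta)}k,\qquad \hat{\mathbb E}f\le2\mathbb Ef+\frac{K\log(2k/\delta)}k .$$

The appendix verifies (a) and (b) in two cases.

- **Kernel models** $M=W\phi$ with $\|W\|\le B_M$ and $|\phi(x)|\le B_\phi(1+|a|)$. Here $K=O(1+B_MB_\phi)$, whatever the dimension of $\phi$.
- **Classes whose disagreement sets $\{M\ne M'\}$ have VC dimension $D\ge1$.** Here $K=O(D)$. This includes finite classes and ReLU networks of a fixed architecture [20].

### 4.2 On-Policy Bound

Suppose the filter rarely blocks the robot's own rollouts. We show that cloning the trusted prefixes then cannot point appreciably away from the expert, however many videos are blocked.

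Say that a video *escapes* if $X_t\ge1$ for some $t<\tau$, and call this event $\mathcal E$. A trusted prefix that has not escaped has $L_t\le e$, so it is essentially on-policy.

**Theorem 4.3.** For any dynamics, any $\theta$ and any set $U$, with $q=Q(\tau\le T)$,
$$\langle G,\Delta\rangle+3\sqrt q\ \ge\ \max\Big\{\tfrac12\big(\mathrm{TV}(P,Q)-P(\tau\le T)\big)_+^2,\ \tfrac13P(\mathcal E)\Big\}.$$

*Proof.* Let $X=X_{\tau-1}$, so that $\langle G,\Delta\rangle=\mathbb E_PX$. Let $I_t\in\{0,1\}$ be determined by the history up to $s_t$. Then
$$
\begin{aligned}
\mathbb E_P\sum_{t<\tau}I_t\big(e^{-X_t}-e^{-X_{t-1}}\big)
&=\mathbb E_Q\sum_{t<\tau}I_te^{-V_t/2}(1-e^{y_t})\\
&\le-\mathbb E_Q\sum_{t<\tau}I_te^{-V_t/2}y_t\\
&=\mathbb E_Q\big[\mathbf 1\{\tau\le T\}I_\tau e^{-V_\tau/2}y_\tau\big]\\
&\le\sqrt q\,\Big(\mathbb E_Q\sum_{t\le T}e^{-V_t}r_t^2\Big)^{1/2}\le\sqrt q .
\end{aligned}\tag{2}
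$$
The first line is (1). The third holds because the sum over $t\le\tau\wedge T$ has mean zero under $Q$. The last uses Cauchy–Schwarz and $\sum_te^{-V_t}r_t^2\le\int_0^\infty e^{-v}dv$.

Put $F(x)=x-1+e^{-x}\ge0$. Taking $I_t=1$ gives $\mathbb E_Pe^{-X}\le1+\sqrt q$, and hence
$$\mathbb E_PF(X)\le\langle G,\Delta\rangle+\sqrt q .$$
On unblocked videos $L_T\le e^X$. Since $F(x)\ge\frac12(1-e^{-x})_+^2$,
$$\mathrm{TV}(P,Q)=\mathbb E_P(1-1/L_T)_+\le P(\tau\le T)+\sqrt{2\,\mathbb E_PF(X)} .$$
This proves the first bound.

Next let $I_t$ indicate that the video escaped before step $t$. Then (2) gives $\mathbb E_P[\mathbf 1_{\mathcal E}e^{-X}]\le P(\mathcal E)/e+\sqrt q$. The inequality $e^{1-x}\ge2-x$ says that $F(x)\ge1-(e-1)e^{-x}$. Therefore
$$\mathbb E_PF(X)\ge P(\mathcal E)/e-(e-1)\sqrt q,$$
which proves the second bound. ∎

### 4.3 Iterative BCO

#### 4.3.1 Convergence with a Bounded Number of Labels

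We begin with the simple algorithm. A data set *determines* a transition if all models in $\mathcal M$ that fit the data agree on it. Let $D$ bound the length of any sequence of transitions, labeled by $M^*$, in which none is determined by its predecessors. For linear models, $D$ can be taken to be the number of features.

> **Algorithm 1.** Set $\theta=0$, $\gamma=(nT(d+D))^{-1/2}$ and $p=8d\gamma$. Repeat $n$ times:
>
> 1. Let $U$ be the set of transitions not determined by the earlier rollouts.
> 2. Draw a video, label its steps $t<\tau$ with the inverse model, and set $g=\sum_{t<\tau}z_t\otimes\psi(s_t)$.
> 3. If the video is blocked, then with probability $p$ request $a_\tau$ and add $p^{-1}z_\tau\otimes\psi(s_\tau)$ to $g$.
> 4. Collect one rollout of $\pi_\theta$, then set $\theta\leftarrow\theta+\gamma g$.
>
> Output the policy used in a uniformly random iteration.

**Theorem 4.4.** Suppose Assumption 4.1 holds, $\mathcal M$ contains an exact inverse model, and $n\ge64T(d+D)$. Algorithm 1 uses $n$ videos, $n$ rollouts, and at most $32d(B^2+7)$ executed-action labels in expectation. Its output satisfies
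$$\mathbb E\,\mathrm{TV}(P,Q)^2\le(B^2+4)\sqrt{T(d+D)/n}.$$

The proofs of this and the remaining theorems are in the appendix.

#### 4.3.2 Reaching the Threshold

**Theorem 4.5.** Suppose Assumptions 4.1 and 4.2 hold. Let $\alpha,\beta\in[0,B]$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 below returns a policy with $\mathrm{TV}(P,Q)\le\epsilon$. It uses at most
$$e^{\alpha^2/2}\cdot\mathrm{poly}\ \text{ rollouts},\qquad e^{\beta^2/2}\cdot\mathrm{poly}\ \text{ videos},\qquad \frac{B^2}{1+(\alpha+\beta)^2}\ \text{ intended-action labels},$$
where poly is a universal polynomial in $T,d,B,K,1/\epsilon,1/\delta$. In particular, $m$ labels suffice whenever $\sqrt{m+1}\,(\alpha+\beta)\ge B$.

To state the algorithm, let $\Gamma=\lceil\max\{\Gamma_0,T,d,B+1,K,1/\epsilon,1/\delta\}\rceil$ for a large absolute constant $\Gamma_0$. We have not optimized the following choices:
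$$\eta=\Gamma^{-52},\qquad k=\eta^{-4},\qquad N_0=\lceil\eta^{-25}e^{\alpha^2/2}\rceil,\qquad n_0=\lceil\Gamma^2e^{\beta^2/2}\rceil,$$
$$r_0^2=18\log(1/\eta),\qquad \alpha_1=\sqrt{\alpha^2+r_0^2},\qquad R=\alpha_1+\beta,\qquad c_*=\tfrac12(\beta^2+r_0^2).$$

A *sample* is a fresh video cut after a uniformly random step $t$. Its quantities $x,\psi,r,z,y$ are those of step $t$. It is *trusted* if $t<\tau$ and *blocked* if $t=\tau$. Given an inverse model $\hat M$, its pseudo-residual $\hat z$ is the projection of $\hat M(x)-\theta\psi$ onto the ball of radius $\Gamma^2$.

> **One round at parameter $\theta$.**
>
> 1. *Roll out.* Collect $N_0$ rollouts of $\pi_\theta$ and choose $\hat M\in\mathcal M$ that fits them exactly. Let $\mathcal V$ be the set of tests that vanish on all their transitions.
> 2. *Filter.* Start with $U=\emptyset$ and draw $k$ samples. If some $f\in\mathcal V$ has $\frac1k\sum_{\text{trusted}}f(x)>\eta$, add $\{f>\eta/8\}$ to $U$ and repeat with fresh samples.
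> 3. *Clone.* On the last batch of samples, set $g_1=\frac1k\sum_{\text{trusted}}\hat z\otimes\psi$.
> 4. *Reweight.* Draw $k$ *target* samples and index the blocked ones by $j$. Draw a *pool* of $k$ lists of $n_0$ samples each, indexed by $i$. Give each pool sample the cost $c_i=\log(\text{position in its list})+7\log(1/\eta)$. Solve (3), and set $g_2=\sum_iw_i\,\hat z_i\otimes\psi_i$.
>
> Return $U$ and $g=T(\Gamma^3g_1+g_2)$.

The program is
$$
\begin{aligned}
\text{maximize}\quad&c_*\sum_jv_j-\sum_ic_iw_i\qquad\text{over }0\le v_j\le1/k,\ \ w_i\ge0,\\
\text{subject to}\quad&\sum_iw_i\le2,\qquad \sum_iw_if(x_i)\le\eta\ \text{ for all }f\in\mathcal V,\\
&\sum_iw_i\,\psi_i\otimes\psi_i+3\eta I\ \succeq\ \sum_jv_j\,\psi_j\otimes\psi_j .
\end{aligned}\tag{3}
$$
Its feasible set is compact and contains zero. It looks for transitions that can be labeled reliably and whose features stand in for the blocked states. The costs discourage it from searching deeper into the expert's noise than necessary.

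> **Algorithm 2.** Set $\theta=0$ and repeat the following *epoch*.
>
> 1. Draw $J$ uniformly from $\{1,\dots,\Gamma^{41}\}$. Run $J$ rounds, setting $\theta\leftarrow\theta+\Gamma^{-28}g$ after each round but the last.
> 2. Draw $\Gamma^3$ videos. If the last set $U$ blocks none of them, output $\pi_\theta$.
> 3. Otherwise take the state $s=s_\tau$ of a blocked video, request its intended action, and set $\theta\leftarrow\theta+(\theta^*\psi(s)-\theta\psi(s))\otimes\psi(s)$.
>
> Abort if a round needs more than $8/\eta$ enlargements of $U$, or if the label budget of Theorem 4.5 would be exceeded.

As in BCO\*, the robot only ever executes its current policy. For kernel inverse models, the steps reduce to minimum-norm interpolation, eigenvalue problems and a semidefinite program.

### 4.4 BCO vs. Any Other Learner

The next theorem applies to every algorithm, including those that explore with arbitrary actions and output history-dependent policies.

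**Theorem 4.6.** Let $\ell\ge1$ be an integer, and let $\alpha,\beta>0$ satisfy $\sqrt\ell\,(\alpha+\beta)\le B$. Let $d\ge16(\alpha+\beta)^6$. Consider a learner that uses at most $N$ rollouts and $n$ videos, where
$$1\le N\le\frac{e^{\alpha^2/2}}{100\ell},\qquad 1\le n\le\frac{e^{\beta^2/2}}{100\ell}.$$

(i) If it requests fewer than $\ell$ labels, of either kind, then on some instance with $T=\ell$ its output has $\mathrm{TV}(P,Q)>1/2$ with probability at least $3/4$.

(ii) Let $\epsilon\le1/4$. If its only labels are a seed of at most $\ell/(64\epsilon)$ independent, fully labeled demonstrations, then on some instance with $T=1$ its output has $\mathrm{TV}(P,Q)>\epsilon$ with probability at least $1/2$.

The instances satisfy Assumptions 4.1 and 4.2 with $K=\mathrm{poly}(d,B)$. Their transitions are deterministic, and their inverse models are linear in $d+\ell$ known features.

Taking $\ell=m+1$ and $d=\lceil16(\alpha+\beta)^6\rceil$, part (i) matches Theorem 4.5 at constant $\epsilon$ and $\delta$. The number of labels agrees exactly, and $N$ and $n$ agree up to factors of $\mathrm{poly}(B)$. The three extreme cases of Theorem 4.5 are as follows.

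| Labels | Rollouts | Videos |
|---|---|---|
| $B^2$ | poly | poly |
| $0$ | $e^{B^2/2}\cdot$ poly | poly |
| $0$ | poly | $e^{B^2/2}\cdot$ poly |

Without labels, splitting the effort evenly requires only $e^{B^2/8}\cdot\mathrm{poly}$ rollouts and videos.

Part (ii) covers both BC and the seeded protocol of [1]. Suppose $N$ and $n$ are polynomial in $B/\epsilon$, and $B^2$ exceeds a suitable multiple of $\log(B/\epsilon)$. Then the seed must contain $\Omega\big(B^2/(\epsilon\log(B/\epsilon))\big)$ demonstrations. By contrast, $B^2$ labels requested during training suffice with polynomial budgets.

## 5 Discussion

For Gaussian kernel experts, the self-improvement threshold anticipated in [1] exists, and recoverability plays no part in it. With the unlimited videos assumed there, no seed is needed. With polynomially many videos, labels are needed in the worst case, and they should be requested where the inverse model gets stuck.

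The threshold also gives a role to the noise. Since $B$ is measured in units of the noise, halving the noise quadruples the label bound at fixed $\alpha$ and $\beta$. This is consistent with the experiments of [1], although we report none of our own.

The results have limits. The polynomial obtained for Theorem 4.5 has degree above one thousand, so that theorem locates the threshold but does not give a practical method. We imitate the noisy expert, and we assume that transitions determine actions exactly. We do not know the sharp threshold when $m\ge1$ and only executed actions can be requested.

## 6 Appendix

We use the standard bound $\Pr(|\xi|>\sqrt d+u)\le e^{-u^2/2}$ for $\xi\sim\mathcal N(0,I_d)$ and $u\ge0$.

### 6.1 Proof of Theorem 4.4

Fix an iteration and condition on the past. The pseudo-labels before $\tau$ are exact, because $M^*$ fits the data. Put $v=\mathbb E_PV_{\tau\wedge T}$ and $q=Q(\tau\le T)$. By (1), the laws of the trajectory stopped after transition $\tau\wedge T$ satisfy $\mathrm{KL}(P\|Q)=v/2$. Pinsker's inequality gives
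$$\mathrm{TV}(P,Q)\le q+\tfrac12\sqrt v. \tag{4}$$

Let $Y=\mathbf 1\{\tau\le T\}(1+|z_\tau|^2/d)$. The Donsker–Varadhan inequality gives
$$\tfrac18\mathbb E_PY\le\tfrac12v+\log\mathbb E_Qe^{Y/8}.$$
We have $\mathbb E_Qe^{|z_t|^2/(4d)}=(1-\frac1{2d})^{-d/2}\le\sqrt2$. By Cauchy–Schwarz, the logarithm is therefore at most $e^{1/8}2^{1/4}\sqrt{Tq}$. Hence
$$\mathbb E_PY\le4v+12\sqrt{Tq}. \tag{5}$$

Averaged over the query coin, $g$ equals $\sum_{t\le\tau\wedge T}z_t\otimes\psi(s_t)$, so $\mathbb E\langle g,\Delta\rangle=v$. Splitting $z_t$ into $\Delta\psi(s_t)$ and a martingale difference gives
$$\mathbb E\|g\|^2\le2Tv+2Td+(d/p)\,\mathbb E_PY .$$
The condition on $n$ ensures that $p\le1$ and $\gamma\le1/(8T)$. Using (5) and $\gamma d/p=1/8$,
$$\mathbb E\|\Delta-\gamma g\|^2\le\|\Delta\|^2-\gamma v+2\gamma^2Td+\tfrac32\gamma\sqrt{Tq}.$$

Now sum over the iterations. At most $D$ rollouts contain a previously undetermined transition, so $\mathbb E\sum q\le D$. Consequently $\gamma\,\mathbb E\sum\sqrt{Tq}\le\gamma\sqrt{nTD}\le1$. Telescoping gives $\gamma\,\mathbb E\sum v\le B^2+4$.

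By (5), the expected number of labels is at most $8d\,(4(B^2+4)+12)=32d(B^2+7)$. By (4),
$$\mathbb E\,\mathrm{TV}^2\le\frac{2D}n+\frac{B^2+4}{2\gamma n}\le(B^2+4)\sqrt{T(d+D)/n}.\qquad∎$$

### 6.2 Analysis of One Round

For the set $U$ produced by a round, define
$$\mathrm{gap}=\big(\mathrm{TV}(P,Q)-P(\tau\le T)\big)_+^2+P(\tau\le T,\ r_\tau\le R).$$

**Lemma 6.1.** If $\|\Delta\|\le\Gamma$, then with probability at least $1-\Gamma^{-45}$ the round does not abort, $\|g\|\le\Gamma^7$, and
$$\langle g,\Delta\rangle\ge\mathrm{gap}-\Gamma^{-14}.$$

*Proof.* The norm bound follows from $|\hat z|\le\Gamma^2$. Throughout, $\Gamma_0$ is large enough to absorb constants and logarithms. In particular $c_*+1\le\Gamma^2$.

We intersect $O(1/\eta)$ events, each with conditional failure probability at most $\eta^2$. The total failure probability is $O(\eta)\le\Gamma^{-45}$. Two kinds of event recur.

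- By Chebyshev's inequality, an average of $k$ i.i.d. Hilbert-space vectors with second moment at most $u^2$ is within $u\eta$ of its mean.
- Assumption 4.2(b) holds for $k$ draws with additive term at most $\eta^2$.

Let $\bar P$ be the law of a sample, including its hidden actions, and let $\bar Q$ be the corresponding law for the robot. Then $d\bar P/d\bar Q=L_t$.

**Step 1: the filter.** Apply Assumption 4.2(b) to one uniformly random transition from each rollout. This gives
$$\mathbb E_{\bar Q}f\le\frac1{\eta N_0}\le\eta^{24}e^{-\alpha^2/2}\qquad\text{for all }f\in\mathcal V. \tag{6}$$

In each pass of the filter, apply 4.2(b) with the samples that are not trusted replaced by the null symbol. A test that triggers an enlargement then has $\mathbb E_{\bar P}[f\,\mathbf 1\{\text{trusted}\}]\ge\eta/4$. Hence $\bar P(\text{trusted},\,f>\eta/8)\ge\eta/8$.

Each enlargement thus lowers $\bar P(\text{trusted})$ by at least $\eta/8$. There are at most $8/\eta$ enlargements, and the round does not abort. By (6) and Markov's inequality,
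$$q\le T(8/\eta)^2\eta^{24}\le\eta^{21}. \tag{7}$$

**Step 2: pseudo-labels.** The round draws at most $e^{\Gamma^2}$ samples, and each has $|z|>\Gamma^2$ with probability at most $e^{-\Gamma^4/8}$. So we may assume that all have $|z|\le\Gamma^2$, and hence $1+|a|\le2\Gamma^2$.

The test $f_{\hat M}$ belongs to $\mathcal V$. Assumption 4.2(a) gives
$$|\hat z-z|\le2\Gamma^2\min\{1,|\hat M(x)-a|\}\le\Gamma^6\sqrt{f_{\hat M}(x)} .$$
Apply Cauchy–Schwarz, using the stopping rule of the filter for $g_1$ and the constraints of (3) for $g_2$. Also apply Chebyshev's inequality to $\mathbf 1\{\text{trusted}\}\,z\otimes\psi$ in every pass of the filter. We obtain
$$\|g_1-G/T\|\le\Gamma^6\sqrt\eta+2\Gamma\eta,\qquad \Big\|g_2-\sum_iw_iz_i\otimes\psi_i\Big\|\le\Gamma^6\sqrt{2\eta}. \tag{8}$$

**Step 3: where videos are blocked.** A blocked video that has not escaped has $L_\tau\le e\cdot e^{y_\tau-r_\tau^2/2}$. Under $Q$, the conditional mean of $e^{2y_t-r_t^2}$ is $e^{r_t^2}$. Cauchy–Schwarz and (7) give
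$$P(\tau\le T,\ \mathcal E^c,\ r_\tau\le r_0)\le e\sqrt{qTe^{r_0^2}}\le e\sqrt{T\eta^3}\le\eta. \tag{9}$$

Write $h=(t,s_1,a_1,\dots,s_t)$ for the history of a sample. Let $A$ be the set of histories such that no earlier transition lies in $U$, $X_{t'}<1$ for all $t'<t$, and $r_0<r\le R$. Let $p(h)$ be the probability that the expert's next transition lies in $U$, and set
$$\nu(dh)=\mathbf 1_A(h)\,p(h)\,\bar P(dh).$$
This is the sub-probability law of the history of a blocked sample, restricted to $A$. By (9),
$$T\nu(A)\ge P(\tau\le T,\ r_\tau\le R)-P(\mathcal E)-\eta. \tag{10}$$

**Step 4: a good feasible point.** This construction uses $\theta^*$ and serves only the analysis. For $r\le R$, let $n(r)=\lceil1/\Phi(\alpha_1-r)\rceil$. The bound $\Phi(-u)\ge e^{-u^2/2}/(3+3u)$ for $u\ge0$ gives
$$1/\Phi(\alpha_1-r)\le\Gamma^2e^{(r-\alpha_1)_+^2/2},\qquad\text{so}\quad n(r)\le n_0. \tag{11}$$

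For the sample at position $i$ of a list, define
$$\omega_i=\frac{\mathbf 1_A(h)\,p(h)\,\mathbf 1\{y\le\alpha_1r\}\,\mathbf 1\{i\le n(r)\}}{2\,n(r)\,\Phi(\alpha_1-r)}\le\frac12,\qquad S_i=1-\sum_{i'<i}\mathbb E\,\omega_{i'} .$$
Since $\bar P(y\le\alpha_1r\mid h)=\Phi(\alpha_1-r)$, we have $\sum_i\mathbb E\,\omega_i=\nu(A)/2$. In particular $S_i\ge1/2$.

Scan each list in order. On reaching position $i$, choose that sample and stop with probability $\omega_i/S_i$. By induction, position $i$ is reached with probability $S_i$, independently of the sample there. So the chosen sample has sub-probability density $\sum_i\omega_i$ with respect to $\bar P$, and different lists are independent. Three facts follow.

- The history of the chosen sample has law $\nu/2$.
- On $A$ we have $L_{t-1}\le e$. By (11), the density of the chosen sample with respect to $\bar Q$ is therefore at most
$$\frac{e\cdot e^{\alpha_1r-r^2/2}}{2\Phi(\alpha_1-r)}\le2\Gamma^2e^{\alpha_1^2/2}=2\Gamma^2\eta^{-9}e^{\alpha^2/2}.$$
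By (6), every $f\in\mathcal V$ has mean at most $\eta^2$ on the chosen sample.
- Put $\zeta(r)=\min\{r^2/2,c_*\}$. By (11), the cost of the chosen sample is at most
$$\log(2\Gamma^2)+\tfrac12(r-\alpha_1)_+^2+7\log(1/\eta)\le\tfrac12\big((r-\alpha_1)_+^2+r_0^2\big)-1\le\zeta(r)-1 .$$
The last inequality uses $r_0<r\le R$ and $r_0\le\alpha_1$.

Give weight $w=2/k$ to each chosen sample and weight $v=1/k$ to each blocked target with history in $A$. Set all other weights to zero.

This point is feasible. Assumption 4.2(b) gives $\sum wf\le6\eta^2\le\eta$ for all $f\in\mathcal V$. By Chebyshev's inequality, the two operator sums in (3) are within $2\eta$ and $\eta$ of $\int\psi\otimes\psi\,d\nu$.

One more use of Chebyshev's inequality shows that the optimal value of (3) satisfies
$$\mathrm{OPT}\ge\frac{c_*}k\#\{j:h_j\in A\}-\int(\zeta-1)\,d\nu-2c_*\eta. \tag{12}$$

**Step 5: every optimal point makes progress.** We have $\mathbb E_{\bar P}\,e^{r^2/2-y}=1$. By Markov's inequality, all pool samples satisfy
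$$y_i\ge r_i^2/2-c_i,$$
except with probability $k(1+\log n_0)\eta^7\le\eta^2$.

Let $(v,w)$ be optimal. Take the trace of the operator constraint against $\Delta^\top\Delta$ to get
$$
\begin{aligned}
\sum_iw_iy_i&\ge\sum_jv_j\frac{r_j^2}2-\sum_ic_iw_i-2\Gamma^2\eta\\
&=\mathrm{OPT}-\sum_jv_j\Big(c_*-\frac{r_j^2}2\Big)-2\Gamma^2\eta\\
&\ge\frac1k\sum_j\Big[c_*\mathbf 1_A(h_j)-\Big(c_*-\frac{r_j^2}2\Big)_+\Big]-\int(\zeta-1)\,d\nu-4\Gamma^2\eta .
\end{aligned}
$$
The last line uses (12) and $0\le v_j\le1/k$.

The bracket lies in $[-c_*,c_*]$. It equals $\zeta(r)$ on $A$. It equals zero when $r>R$, because $R^2/2\ge c_*$. The remaining blocked samples have probability at most $(P(\mathcal E)+\eta)/T$, by (9).

By Chebyshev's inequality, the first term of the last line is therefore at least $\int\zeta\,d\nu-c_*(P(\mathcal E)+\eta)/T-c_*\eta$. The integrals of $\zeta$ cancel, leaving $\nu(A)$. With (10),
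$$T\sum_iw_iy_i\ge P(\tau\le T,\ r_\tau\le R)-\Gamma^2\big(P(\mathcal E)+\eta\big)-5\Gamma^3\eta. \tag{13}$$

**Step 6: conclusion.** Since $\Gamma^3\ge2+3\Gamma^2$, Theorem 4.3 gives
$$\Gamma^3\langle G,\Delta\rangle\ge\big(\mathrm{TV}(P,Q)-P(\tau\le T)\big)_+^2+\Gamma^2P(\mathcal E)-3\Gamma^3\sqrt q .$$
Add this to (13), so that the terms in $P(\mathcal E)$ cancel. Then use (8) to pass to $\langle g,\Delta\rangle$, and (7) to bound $q$. The errors total $O(\Gamma^{11}\sqrt\eta)\le\Gamma^{-14}$. ∎

### 6.3 Proof of Theorem 4.5

Consider an epoch that starts with $\|\Delta\|\le B$. Imagine running all $\Gamma^{41}$ rounds with their updates and drawing $J$ afterwards. Whenever the conclusion of Lemma 6.1 holds, an update changes $\|\Delta\|^2$ by at most
$$-2\Gamma^{-28}\big(\mathrm{gap}-\Gamma^{-14}\big)+\Gamma^{-56}\Gamma^{14}=-2\Gamma^{-28}\,\mathrm{gap}+3\Gamma^{-42}.$$
So $\|\Delta\|^2$ grows by at most $3/\Gamma\le1$ during these rounds, and the hypothesis $\|\Delta\|\le\Gamma$ persists. With probability at least $1-\Gamma^{-4}$, the conclusion of the lemma holds in every round.

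Telescoping then shows that the average gap is at most $\Gamma^{-11}$. By Markov's inequality, except with probability $\Gamma^{-4}$, round $J$ has $\mathrm{gap}\le\Gamma^{-7}$.

Now consider the $\Gamma^3$ fresh videos. Two further events have probability at most $\Gamma^{-4}$ each.

- Some video is blocked at a state with $r\le R$.
- No video is blocked, although $P(\tau\le T)>\Gamma^{-2}$.

Exclude both. If the algorithm stops, then $\mathrm{TV}(P,Q)\le\Gamma^{-2}+\Gamma^{-7/2}\le\epsilon$. Otherwise it requests a label at a state with $r>R$, and the update gives
$$\|\Delta-(\Delta\psi)\otimes\psi\|^2=\|\Delta\|^2-(2-|\psi|^2)r^2\le\|\Delta\|^2-R^2 .$$
Since $R^2\ge(\alpha+\beta)^2+r_0^2$, the epoch as a whole lowers $\|\Delta\|^2$ by at least $1+(\alpha+\beta)^2$. In particular, the next epoch also starts with $\|\Delta\|\le B$.

The algorithm therefore stops within its label budget, after at most $B^2+1\le\Gamma^2$ epochs. The total failure probability is at most $4\Gamma^{-2}\le\delta$.

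There are at most $\Gamma^{43}$ rounds. Each uses $N_0$ rollouts and at most $k(n_0+8/\eta+2)$ videos, and the checks use at most $\Gamma^5$ more videos. This gives the stated bounds. Finally, if $(m+1)(\alpha+\beta)^2\ge B^2$, the label budget is strictly less than $m+1$. ∎

### 6.4 Proof of Theorem 4.6

**The instances.** Let $r=\alpha+\beta$, and draw $u_1,\dots,u_\ell$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Define
$$Z_i=\{a:\ \langle a,u_i\rangle>\alpha,\ \ |a|\le\sqrt d+2r\}.$$

A state is a triple $(i,b,o)\in\{0,\dots,\ell\}\times\{0,1\}\times\mathbb R^d$. Its feature $\psi$ is the $i$th basis vector of $\mathbb R^\ell$, or zero if $i=0$. The expert's mean at index $i\ge1$ is $ru_i$, so $\|\theta^*\|^2=\ell r^2\le B^2$.

Action $a$ at index $i$ leads to
$$(b',o')=\begin{cases}(1,\ a-ru_i)&\text{if }i\ge1\text{ and }a\in Z_i,\\(0,\ a)&\text{otherwise.}\end{cases}$$

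In part (i) the index at step $t$ is $t$. In part (ii) the initial index equals each $i\ge1$ with probability $4\epsilon/\ell$, and is $0$ otherwise. Initial states have $(b,o)=(0,0)$, and final states have index $0$.

The inverse model is $M^*(s,s')=o'+b'\theta^*\psi(s)$. It is linear in $\phi=(o',b'\psi(s))$, with squared norm at most $d+B^2$, and $|\phi|\le(B+1)(1+|a|)$. So Assumption 4.2 holds with $K=\mathrm{poly}(d,B)$.

**Two estimates.** For $\xi\sim\mathcal N(0,I)$, Gaussian tail bounds give
$$\Pr(ru_i+\xi\notin Z_i)\le\Phi(-\beta)+e^{-r^2/2}\le2e^{-\beta^2/2}\le\frac{0.02}{\ell n}. \tag{14}$$
The bound on $d$ implies $d/(\sqrt d+2r)^2\ge1-r^{-2}$. So for every fixed $a$, Hoeffding's inequality over $u_i$ gives
$$\Pr(a\in Z_i)\le\exp\Big(-\frac{\alpha^2d}{2(\sqrt d+2r)^2}\Big)\le e^{(1-\alpha^2)/2}\le\frac{0.02}{\ell N}. \tag{15}$$

**A coupling.** We strengthen the learner by revealing $u_i$ whenever it receives a label at index $i$. Consider a second experiment, with the same randomness, that differs in two ways.

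- Every unlabeled video transition from an index $i\ge1$ shows $(1,\xi)$, where $\xi$ is the expert's noise.
- Every robot action $a$ at an unrevealed index returns $(0,a)$.

In the second experiment, the unrevealed $u_i$ remain independent and uniform given everything the learner has seen. By (14), (15) and a union bound, the two experiments coincide except with probability $0.04$. It remains to evaluate the output of the second experiment in the true environment.

**Part (i).** Let $i$ be the first unrevealed index. The expert plays in $Z_i$ at step $i$ with probability at least $0.98$.

Given the learner's observations, the output policy's action at step $i$ is independent of $u_i$. By (15) and Markov's inequality, its chance of lying in $Z_i$ exceeds $1/4$ with probability at most $0.08$. So $\mathrm{TV}(P,Q)>1/2$ with probability at least $0.88$.

**Part (ii).** The seed reveals at most $\ell/16$ indices in expectation. It therefore reveals at most $\ell/4$ with probability at least $3/4$. Assume this happens.

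Consider the event that an episode starts at an unrevealed index $i\ge1$ and its action lies in $Z_i$. Under the expert, this event has probability at least $0.98\cdot3\epsilon$.

Under the output policy, its probability has mean at most $0.08\epsilon$, by (15). It thus exceeds $\epsilon$ with probability at most $0.08$. So $\mathrm{TV}(P,Q)>\epsilon$ with probability at least $1-0.25-0.08-0.04>1/2$.

In both parts, averaging over $(u_i)$ yields a fixed instance. ∎

### 6.5 Verification of Assumption 4.2

**VC classes.** Let $\mathcal F$ consist of the indicators of the sets $\{M\ne M'\}$. Part (a) is immediate.

For (b), we use the relative deviation bounds [19, Theorem 5.1] with Sauer's lemma. They state that with probability at least $1-\delta$, for all $f\in\mathcal F$,
$$|\mathbb Ef-\hat{\mathbb E}f|\le2\sqrt{\max\{\mathbb Ef,\hat{\mathbb E}f\}\,\frac{D\log(2k+1)+\log(8/\delta)}k}.$$
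The AM–GM inequality gives (b) with $K=O(D)$.

**Kernel models.** Let $\bar\phi=\phi/|\phi|$, taken to be zero when $\phi=0$ and on the null symbol. Let $\mathcal F=\{|E\bar\phi|^2:\|E\|\le1\}$. If $M^*=W^*\phi$, the choice $E=(W-W^*)/(2B_M)$ gives (a) for any $K\ge2B_MB_\phi$.

For (b), let $\Sigma$ and $\hat\Sigma$ be the true and empirical means of $\bar\phi\otimes\bar\phi$, and put $\lambda=50\log(2k/\delta)/k$. We may assume $\lambda\le1$. It suffices to prove that, with probability at least $1-\delta$,
$$\tfrac12(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq\tfrac32(\Sigma+\lambda I). \tag{16}$$
By taking an increasing sequence of projections, we may work in finite dimension.

We use the intrinsic Bernstein inequality [21, Theorem 7.7.1]. Let $H_i$ be independent centered symmetric matrices of operator norm at most $L$. Suppose $\sum_i\mathbb EH_i^2\preceq V$, where $V$ has operator norm $v$. Then, for $t\ge\sqrt v+L/3$,
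$$\Pr\Big(\lambda_{\max}\Big(\sum_iH_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}v\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).$$

Let $Y_i=(\Sigma+\lambda I)^{-1/2}(\bar\phi_i\otimes\bar\phi_i)(\Sigma+\lambda I)^{-1/2}$. Then $0\preceq Y_i\preceq I/\lambda$, $\mathbb EY_i\preceq I$ and $\operatorname{tr}\mathbb EY_i\le1/\lambda$.

Take $H_i=\pm(Y_i-\mathbb EY_i)/k$, $t=1/2$ and $L=v=1/(\lambda k)$. For $V$, take $\mathbb EY_1/(\lambda k)$ with its top eigenvalue raised to $v$. Then (16) fails with probability at most
$$8(1+1/\lambda)\,e^{-3\lambda k/28}\le\delta.\qquad∎$$
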